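\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rk}{\operatorname{rk}}

\title{The probability that a globally fair schedule exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A schedule is globally fair if it minimizes all prefix sums of the sorted
load vector at once. In non-preemptive scheduling such a schedule always
exists on two identical machines, but may fail to exist on three or more.
We ask which case is typical. Take $n$ independent processing times with a
common bounded density and finite variance. On a fixed number $m$ of
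identical machines, the probability that a globally fair schedule exists
tends, as $n\to\infty$, to a constant $\alpha_m$ which does not depend on
the density. We prove that $\alpha_3=\pi/(3\sqrt3)$ and
$\alpha_m=\Theta(m^{-1/2}(2/e)^m)$. If only the makespan and the machine
cover have to be optimal, the corresponding constant is asymptotic to
$\frac{\sqrt3\,\pi}{4}(2/e)^m$. We also find the limit law of the best
simultaneous approximation ratio. On related machines whose fixed speeds
are not all equal, and on unrelated machines with independent identically
distributed processing times, the probability of global fairness tends to
zero.

\vskip 2mm\noindent{\bf Keywords.} scheduling; simultaneous approximation
ratio; global fairness; random instances; permutohedron
\end{abstract}

\section{Introduction}

The balance of machine loads can be measured by the makespan, by the machine
cover (the smallest load), by the sum of squares, and in many other ways.
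For some instances the choice does not matter, because one schedule is best
for all these measures. For others the measures conflict. Examples of
conflict are usually built by hand from a few carefully chosen jobs, and they
do not tell us whether it is the exception or the rule. This paper computes
how often it occurs.

We use the framework of \citet{Wan}, who applied the approximation under
prefix sums of \citet{KK} to machine loads. For a non-preemptive schedule $S$
of an instance $\I$ on $m$ machines, let $\sigma_k(S)$ be the sum of the $k$
largest loads. The simultaneous approximation ratios of $S$ and of $\I$ are
\[
s(S)=\max_{1\le k\le m}\frac{\sigma_k(S)}{\min_{S'}\sigma_k(S')},
\qquad s^*(\I)=\min_S s(S).
\]
We call $S$ \emph{globally fair} if $s(S)=1$. This is equivalent to saying
that $S$ minimizes every monotone symmetric norm of the load vector; see
\citet{GM}. The weak simultaneous approximation ratio (WAR) of a scheduling
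problem is the supremum of $s^*(\I)$ over its instances.

Earlier work on these quantities concerns the worst case. For identical
machines, \citet{Wan} showed that $WAR=1$ when $m=2$ and $1<WAR\le 3/2$ when
$m\ge3$. For related and unrelated machines, the same paper shows that WAR
has order $\sqrt m$. \citet{AT} found a schedule on identical machines which
is within a factor $1.388$ of optimal for all $\ell_p$ norms. \citet{Korf}
pointed out that minimizing the makespan and maximizing the machine cover are
inequivalent when $m\ge3$.

Random instances have been studied under the name of number partitioning.
For two machines, \citet{Mertens} predicted, and \citet{BCP} proved, that the
smallest load differences form a Poisson process in the limit. \citet{BME}
computed the expected number of nearly perfect schedules on $m$ machines. The
work closest to ours is that of \citet{BK}. They proved a multidimensional
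Poisson limit for uniformly distributed processing times when every machine
must receive exactly $n/m$ jobs, and conjectured it without this restriction.
We need the unrestricted limit as a tool, and prove it by adapting their
counting argument. Our subject is the order which the prefix sums induce on
the limit process. To our knowledge, the probability that this order has a
least element has not been considered before.

Throughout, $m\ge2$, and a \emph{random instance} $\I_n$ has $n$ jobs whose
processing times $p_1,\dots,p_n$ are independent copies of a positive random
variable $p$ with a bounded density and $\mu_2=\E p^2<\infty$. We write
$\mu=\E p$ and $P=\sum_jp_j$. On related machines, job $j$ takes time
$p_j/s_i$ on machine $i$, where the speeds $s_i>0$ are fixed. On unrelated
machines, all the times $p_{ij}$ are independent copies of $p$.

The main results are collected in Table~\ref{tab}. In every entry $n$ tends
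to infinity with $m$ fixed; the asymptotic expressions describe these limits
as functions of $m$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|}
\hline
machines & one schedule is optimal for & limit probability\\ \hline
identical, $m=3$ & all prefix sums & $\frac{\pi}{3\sqrt3}\approx0.6046$\\ \hline
identical, $m$ large & all prefix sums & $\Theta\big(m^{-1/2}(2/e)^m\big)$\\ \hline
identical, $m$ large & makespan and cover & $\sim\frac{\sqrt3\,\pi}{4}(2/e)^m$\\ \hline
related, not identical & all prefix sums & $0$\\ \hline
unrelated & all prefix sums & $0$\\ \hline
\end{tabular}
\caption{Simultaneous optimality in random instances}\label{tab}
\end{table}

On any fixed number $m\ge3$ of identical machines, global fairness has a limit
probability strictly between $0$ and $1$. Moreover, given that one schedule is
optimal for both the makespan and the cover, the limit probability of global
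fairness is only $\Theta(m^{-1/2})$. This quantifies the remark of \citet{Wan}
that these two objectives do not capture fairness over all machines.

In Section~\ref{sec:id} we express the limit probabilities on identical
machines as volumes, find the limit law of $s^*(\I_n)$, and evaluate both for
three machines. In Section~\ref{sec:many} we estimate the volumes for many
machines. Section~\ref{sec:rel} treats related and unrelated machines.

\section{Identical machines}\label{sec:id}

Put $r=m-1$ and
\[
H=\{x\in\R^m:x_1+\dots+x_m=0\},\qquad \C=\{x\in H:x_1\ge\dots\ge x_m\}.
\]
We use the prefix sums $T_k(x)=x_1+\dots+x_k$, $1\le k\le r$, as coordinates
on $H$, and write $\vol$ for Lebesgue measure in these coordinates. Euclidean
volume on $H$ equals $\sqrt m\,\vol$. The \emph{gaps} of $x$ are
$g_i=x_i-x_{i+1}$. With $T_0=T_m=0$ we have
\begin{equation}\label{eq:G}
g_k=2T_k-T_{k-1}-T_{k+1},\qquad T_k=\sum_{i=1}^rG_{ki}g_i,
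\end{equation}
where $G_{ki}=\min(k,i)(m-\max(k,i))/m$ and $\det G=1/m$. Since all $G_{ki}$
are positive, each set $\{x\in\C:T_k(x)\le t\}$ is compact.

Idle time never helps, so we identify a schedule with an assignment
$a\in[m]^n$, where $[m]=\{1,\dots,m\}$. Let $\varepsilon_i\in H$ be the $i$-th
unit vector minus $(1/m,\dots,1/m)$. Then
\[
X(a)=\sum_{j=1}^np_j\varepsilon_{a_j}
\]
is the vector of deviations of the loads from their average $P/m$. The best
schedules have deviations of order
\begin{equation}\label{eq:delta}
\delta=\delta_n=\sqrt{2\pi\mu_2n}\;m^{-(n+m/2)/r}.
\end{equation}
This number is chosen so that $m^n\delta^r\sqrt m=(2\pi\mu_2n/m)^{r/2}$.

Two assignments are \emph{equivalent} if they differ by a permutation of the
machines. An assignment is \emph{typical} if the number of jobs on every
machine is within $n^{2/3}$ of $n/m$. By Hoeffding's inequality, the fraction
of assignments which are not typical is $\exp(-\Omega(n^{1/3}))$.

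Regard $f\in H$ as a function on $[m]$, and let
$E(a)=\{(f(a_j))_{j\le n}:f\in H\}$, a subspace of $\R^n$. The \emph{rank} of
a tuple $\mathbf a=(a^1,\dots,a^\ell)$ of assignments is
\[
\rk\mathbf a=\dim\big(E(a^1)+\dots+E(a^\ell)\big)\le\ell r .
\]
As row rank equals column rank, this is also the dimension of the span of the
vectors $z_j=(\varepsilon_{a^1_j},\dots,\varepsilon_{a^\ell_j})\in H^\ell$,
$1\le j\le n$. For a bounded Borel set $A\subset H$, let $B(\mathbf a,A)$ be
the event that $X(a^h)\in\delta A$ for $h=1,\dots,\ell$. In this section,
implied constants may depend on $m$, $\ell$, $A$ and the law of $p$.

The first two lemmas follow the scheme of \citet[Lemmas 3.2--3.4]{BK}, with
typical assignments in place of those having exactly $n/m$ jobs on each
machine.

\begin{lemma}\label{le:ball}
$\Pr(B(\mathbf a,A))=O(\delta^{\rk\mathbf a})$, uniformly in $\mathbf a$.
\end{lemma}

\begin{proof}
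We have $(X(a^1),\dots,X(a^\ell))=\sum_jp_jz_j$, and the $z_j$ belong to a
fixed finite set. Choose $\rk\mathbf a$ jobs with linearly independent $z_j$,
and condition on all other processing times. The event confines the vector of
chosen processing times to a set of diameter $O(\delta)$, and this vector has
a bounded density.
\end{proof}

\begin{lemma}\label{le:deg}
The sum of $\delta^{\rk\mathbf a}$ over all $\ell$-tuples $\mathbf a$ of
pairwise inequivalent typical assignments with $\rk\mathbf a<\ell r$ tends to
$0$.
\end{lemma}

\begin{proof}
The function $\psi(x)=x\ln x/(x-1)$ is strictly increasing for $x>1$, and
$\delta=\exp(-n\psi(m)/m+o(n))$. Let $d_h$ be the increase in rank when $a^h$
is added to $a^1,\dots,a^{h-1}$. There are $O(1)$ sequences $(d_h)$, so we fix
one. Typical assignments use all machines when $n$ is large, so $d_1=r$. Given
$a^1,\dots,a^{h-1}$, the \emph{weight} of step $h$ is $\delta^{d_h}$ times the
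number of choices for $a^h$. If $d_h=r$, the weight is at most
$m^n\delta^r=e^{o(n)}$.

Suppose that $d_h<r$. The space
\[
F=\{f\in H:(f(a^h_j))_j\in E(a^1)+\dots+E(a^{h-1})\}
\]
has dimension $r-d_h$. Put machines $i$ and $i'$ in the same block if
$f(i)=f(i')$ for all $f\in F$, and let $m_1,\dots,m_b$ be the block sizes.
Then $b-1\ge\dim F$, so $b\ge2$ and $\sum_t(m_t-1)\le d_h$. Call
$(a^1_j,\dots,a^{h-1}_j)$ the \emph{word} of job $j$. By the definition of
$F$, jobs with the same word are sent by $a^h$ to the same block. There are
$O(1)$ ways to choose the blocks and a block for each word. Since $a^h$ is
typical, block $t$ receives $nm_t/m+o(n)$ jobs. Hence the number of choices
for $a^h$ is at most
\[
\exp\Big(\frac nm\sum_tm_t\ln m_t+o(n)\Big).
\]
If $d_h=0$, all $m_t$ equal $1$ and the weight is at most $e^{o(n)}$. If
$0<d_h<r$, then $\sum_tm_t\ln m_t\le d_h\psi(m-1)<d_h\psi(m)$, and the weight
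is $e^{-\Omega(n)}$. This proves the lemma unless every $d_h$ is $0$ or $r$.

In the remaining case, let $h$ be the first index with $d_h=0$. We claim that
some word in $[m]^{h-1}$ belongs to no job. Suppose otherwise. For each
machine $i$, the indicator of $a^h_j=i$ is a function of the word $c$ of job
$j$, of the form $\chi_i(c)=1/m+\sum_{t<h}f_{i,t}(c_t)$. On $[m]^{h-1}$ it
takes exactly the two values $0$ and $1$. A sum of two nonconstant functions
of separate variables takes at least three values, so $\chi_i$ depends on
exactly one coordinate. The $\chi_i$ have disjoint supports, so this
coordinate $t$ is the same for all $i$. Thus $a^h_j$ is a function of $a^t_j$.
This function is onto, so $a^h$ and $a^t$ are equivalent, a contradiction.

By the claim, there are $O((m^{h-1}-1)^n)$ choices for $a^1,\dots,a^{h-1}$.
This number times $\delta^{(h-1)r}$ is $e^{-\Omega(n)}$, and each later step
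has weight at most $e^{o(n)}$.
\end{proof}

\begin{lemma}\label{le:full}
The sum of $\Pr(B(\mathbf a,A))$ over all $\ell$-tuples $\mathbf a$ of typical
assignments with $\rk\mathbf a=\ell r$ tends to $\vol(A)^\ell$.
\end{lemma}

\begin{proof}
Choose $a^1,\dots,a^\ell$ uniformly from $[m]^n$, independently of each other
and of the processing times. Then $Y=\sum_jp_jz_j$ is a sum of independent
identically distributed vectors in a space of dimension $D=\ell r$. Each has
mean zero and covariance $\mu_2/m$ times the identity.

Let $q=\lfloor n/(2m^\ell)\rfloor$. Let $\mathcal F$ be the event that all
$a^h$ are typical and each of the $m^\ell$ possible values of $z_j$ occurs at
least $q$ times. It implies $\rk\mathbf a=D$, and it fails with probability
$\exp(-\Omega(n^{1/3}))$. Since $m^{n\ell}\delta^D=O(n^{D/2})$,
Lemma~\ref{le:ball} shows that the sum in question equals
\[
m^{n\ell}\Pr(Y\in\delta A^\ell,\ \mathcal F)+o(1).
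\]

Let $\varphi$ be the characteristic function of $p$, and let
$\Phi_n(t)=\E[\exp(\mathrm i\langle t,Y\rangle/\sqrt n);\mathcal F]$. By the
central limit theorem, $\Phi_n(t)\to\exp(-\mu_2|t|^2/(2m))$ for each $t$. Fix
a basis $\zeta_1,\dots,\zeta_D$ of $H^\ell$ among the possible values of
$z_j$. Conditioning on $\mathbf a$ gives
\[
|\Phi_n(t)|\le\prod_{i=1}^D\big|\varphi(\langle t,\zeta_i\rangle/\sqrt n)\big|^q .
\]
Our assumptions on $p$ imply that $\varphi\in L^2$ and
$|\varphi(\theta)|\le\exp(-c\min(\theta^2,1))$ for some $c>0$. So
$|\varphi(\theta/\sqrt n)|^q$ is bounded by a fixed Gaussian function for
$|\theta|\le\sqrt n$, and its integral over $|\theta|>\sqrt n$ is
$O(\sqrt n\,e^{-cq})$. Therefore $\Phi_n$ converges in $L^1$. By Fourier
inversion, the density of $Y/\sqrt n$ on $\mathcal F$ converges uniformly to
the Gaussian density. As $\delta/\sqrt n\to0$, we obtain
\[
\Pr(Y\in\delta A^\ell,\ \mathcal F)
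=(2\pi\mu_2n/m)^{-D/2}(\sqrt m\,\delta^r)^\ell\big(\vol(A)^\ell+o(1)\big).
\]
By (\ref{eq:delta}), the right side is $m^{-n\ell}(\vol(A)^\ell+o(1))$.
\end{proof}

For each equivalence class of assignments, sort the coordinates of
$X(a)/\delta$ in non-increasing order. The resulting points form a point
process $\Pi_n$ on $\C$. Let $\Pi$ be the Poisson process on $\C$ with
intensity $\vol$.

\begin{lemma}\label{le:poisson}
$\Pi_n$ converges in distribution to $\Pi$ in the vague topology.
\end{lemma}

\begin{proof}
If $a$ leaves a machine empty, then $X(a)$ has a coordinate $-P/m$. With
probability tending to $1$, no such assignment gives a point in a given
bounded set. Every other assignment has rank $r$. By Lemma~\ref{le:ball},
those which are not typical contribute an expected number
$m^n\delta^r\exp(-\Omega(n^{1/3}))=o(1)$ of points to a bounded set. We may
therefore keep only the typical assignments.

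Almost surely the loads of a typical assignment are distinct, so exactly one
member of its class has $X(a)\in\C$. The number $N(A)$ of remaining points in
a bounded Borel set $A\subset\C$ is then the number of typical $a$ with
$X(a)\in\delta A$, and these $a$ are pairwise inequivalent. By
Lemmas~\ref{le:ball}--\ref{le:full}, the $\ell$-th factorial moment of $N(A)$
tends to $\vol(A)^\ell$ for every $\ell$. Hence $\E N(A)\to\vol(A)$ and
$\Pr(N(A)=0)\to e^{-\vol(A)}$. These two limits, for all bounded Borel sets,
imply convergence to $\Pi$ \citep[Chapter 16]{Kal}.
\end{proof}

We now turn to simultaneous optimality. For a nonempty set $K\subset[r]$ and
$x\in\C$, define
\[
V_K(x)=\vol\{y\in\C:T_k(y)<T_k(x)\text{ for some }k\in K\}.
\]
This function is finite and homogeneous of degree $r$. We write $V_k$ for
$V_{\{k\}}$ and $V$ for $V_{[r]}$, and set
\[
\alpha_m=\vol\{x\in\C:V(x)\le1\},\qquad
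\beta_m=\vol\{x\in\C:V_{\{1,r\}}(x)\le1\}.
\]
We also put $\tau_k=\min_{x\in\Pi}T_k(x)$ and
\[
W=\min_{x\in\Pi}\ \max_{1\le k\le r}\frac{T_k(x)-\tau_k}{k}.
\]
None of these objects depends on the law of $p$.

We shall use the Mecke formula \citep[Chapter 4]{LP}. For a nonnegative
function $f$, it says that the expected sum of $f(x^1,\dots,x^\ell,\Pi)$ over
tuples of distinct points of $\Pi$ equals the integral of
$\E f(x^1,\dots,x^\ell,\Pi\cup\{x^1,\dots,x^\ell\})$ over $\C^\ell$.

\begin{theo}\label{th:limit}
For a random instance on a fixed number $m$ of identical machines, the
following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] $\Pr(s^*(\I_n)=1)\to\alpha_m$.
\item[(ii)] The probability that some schedule both minimizes the makespan and
maximizes the machine cover tends to $\beta_m$.
\item[(iii)] $\frac{\mu n}{m\delta_n}\,(s^*(\I_n)-1)$ converges in
distribution to $W$.
\end{enumerate}
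If $m\ge3$, then $0<\alpha_m\le\beta_m<1$.
\end{theo}

\begin{proof}
If a schedule $S$ gives the point $x\in\Pi_n$, then
$\sigma_k(S)=kP/m+\delta T_k(x)$ for $k\le r$, and $\sigma_m(S)=P$. Its
makespan is $\sigma_1(S)$ and its cover is $P-\sigma_r(S)$. So (i) and (ii)
concern the event that the functions $T_k$, $k\in K$, have a common minimizer
on $\Pi_n$, with $K=[r]$ and $K=\{1,r\}$ respectively.

Almost surely, each $T_k$ has a unique minimizer on $\Pi$. Suppose that point
configurations converge vaguely to such a configuration. Since the sublevel
sets of $T_k$ are compact, the minima defining $\tau_k$ and $W$ are eventually
attained in one compact set, in which the points converge one by one. Thus the
$\tau_k$, the variable $W$ and the indicator of a common minimizer are almost
surely continuous at $\Pi$. By Lemma~\ref{le:poisson}, their counterparts for
$\Pi_n$ converge in distribution.

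A point $x\in\Pi$ is a common minimizer exactly when $\Pi$ misses the set whose
volume is $V_K(x)$. By the Mecke formula, a common minimizer exists with
probability
\begin{equation}\label{eq:mecke}
\int_\C e^{-V_K(x)}\,dx=\int_0^\infty e^{-t}\vol\{V_K\le t\}\,dt
=\vol\{V_K\le1\},
\end{equation}
because $\vol\{V_K\le t\}=t\vol\{V_K\le1\}$. This proves (i) and (ii). With
$\tau_{k,n}=\min_{x\in\Pi_n}T_k(x)$ we have
\[
s^*(\I_n)-1=\min_{x\in\Pi_n}\max_{k\le r}
\frac{\delta\,(T_k(x)-\tau_{k,n})}{kP/m+\delta\tau_{k,n}} .
\]
Since $P/n\to\mu$ and $\delta\tau_{k,n}\to0$ in probability, (iii) follows.

Finally, (\ref{eq:mecke}) gives $0<\alpha_m\le\beta_m$ and
$\int_\C e^{-V_1}=1$. The map $x\mapsto(-x_m,\dots,-x_1)$ preserves $\C$ and
$\vol$, and exchanges $T_1$ and $T_r$. So the inequality
$V_{\{1,r\}}\ge V_1$ is strict where $T_r>T_1$. For $m\ge3$ this set has
positive volume, and hence $\beta_m<1$.
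\end{proof}

For three machines everything can be evaluated, because $V$ turns out to be
half the squared Euclidean norm.

\begin{theo}\label{th:three}
$\alpha_3=\beta_3=\pi/(3\sqrt3)$. Moreover, for $m=3$ and $w\ge0$,
\[
\Pr(W>w)=e^{-2w^2}\iint_{\R^2}(2u-v-2w)^+(2v-u-w)^+\,e^{-(u^2-uv+v^2)}\,du\,dv .
\]
\end{theo}

\begin{proof}
In the coordinates $(u,v)=(T_1,T_2)$, the cone $\C$ is given by
$u/2\le v\le2u$. Fix $(u,v)\in\C$. The part of $\C$ with $T_1<u$ has area
$3u^2/4$. The part with $T_1\ge u$ and $T_2<v$ is the triangle with vertices
$(u,u/2)$, $(u,v)$ and $(2v,v)$, of area $(v-u/2)^2$. Therefore
\[
V(u,v)=\tfrac34u^2+(v-\tfrac u2)^2=u^2-uv+v^2 .
\]
The map $(u,v)\mapsto(\sqrt3\,u/2,\ v-u/2)$ has determinant $\sqrt3/2$ and
sends $\{V\le1\}$ onto a sector of the unit disc with angle $\pi/3$. So
$\alpha_3=(\pi/6)/(\sqrt3/2)=\pi/(3\sqrt3)$. Also $\beta_3=\alpha_3$, since
$\{1,r\}=[r]$.

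The event $W>w$ says that $\Pi$ misses the rectangle
$[\tau_1,\tau_1+w]\times[\tau_2,\tau_2+2w]$. On this event the minimizers of
$T_1$ and $T_2$ are distinct points $(u,v')$ and $(u',v)$ with
\[
v+2w<v'\le2u,\qquad u+w<u'\le2v .
\]
These inequalities imply that $[u,u+w]\times[v,v+2w]\subset\C$. Given two
such points, they are the minimizers and $W>w$ exactly when $\Pi$ misses both
this rectangle and the set measured by $V(u,v)$. The two sets are disjoint,
with total area $2w^2+V(u,v)$. Apply the Mecke formula to the pair of points
and integrate over $u'$ and $v'$.
\end{proof}

\section{Many identical machines}\label{sec:many}

We now let $m$ grow. In this section all implied constants are absolute, and
$f\asymp g$ means $f=\Theta(g)$. For $1\le k\le r$, put
\[
\kappa_k=\frac{k(m-k)}m,\qquad b_k=\frac{k^k(m-k)^{m-k}}{k!\,(m-k)!}.
\]
Then $\kappa_k\asymp\min(k,m-k)$ and $G_{ki}\le\kappa_k$. Stirling's formula
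gives $b_k\asymp e^m/\sqrt{m\kappa_k}$.

\begin{lemma}\label{le:simplex}
$V_k(x)=\dfrac{b_k}{m!}\Big(\dfrac{T_k(x)}{\kappa_k}\Big)^r$ for all $x\in\C$.
\end{lemma}

\begin{proof}
By (\ref{eq:G}), the set $\{y\in\C:T_k(y)<t\}$ is the simplex
$\{g\ge0:\sum_iG_{ki}g_i<t\}$ in the gap coordinates. Since $\det G=1/m$, its
volume is $t^r/(m!\prod_iG_{ki})$. Finally,
\[
\prod_{i=1}^rG_{ki}=\prod_{i=1}^k\frac{i(m-k)}m\prod_{i=k+1}^r\frac{k(m-i)}m
=\frac{\kappa_k^r}{b_k}.\qedhere
\]
\end{proof}

We first treat the two classical objectives.

\begin{theo}\label{th:beta}
$\beta_m\sim\dfrac{\sqrt3\,\pi}{4}\Big(\dfrac2e\Big)^m$ as $m\to\infty$.
\end{theo}

\begin{proof}
We have $T_1+T_r=x_1-x_m=\sum_ig_i$, so the simplex
$\Delta=\{x\in\C:T_1+T_r\le1\}$ has volume $1/m!$. Let $\xi$ be uniformly
distributed on its facet $T_1+T_r=1$. Integration along rays gives
\[
\beta_m=\E\,\frac1{m!\,V_{\{1,r\}}(\xi)} .
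\]
The gaps of $\xi$ are distributed as the spacings of $m-2$ independent uniform
points $Z_1,\dots,Z_{m-2}$ in $[0,1]$. As $T_r(\xi)$ is the average coordinate
minus the smallest one, we may write
\[
T_r(\xi)=\frac{1+Z_1+\dots+Z_{m-2}}m=\frac12+\theta,\qquad
T_1(\xi)=\frac12-\theta .
\]
Here $\theta$ has mean $0$ and variance $(m-2)/(12m^2)$. Let $f_m$ be its
density. By the local limit theorem for densities \citep[Section XV.5]{Feller},
$\sup f_m=O(\sqrt m)$ and $f_m(z/r)\sim\sqrt{6m/\pi}$ for each fixed $z$.

By Lemma~\ref{le:simplex},
\[
m!\,\big(V_1(\xi)+V_r(\xi)\big)=\lambda\big((1-2\theta)^r+(1+2\theta)^r\big),
\qquad
\lambda=\frac{m^r}{2^r\,r!}\sim\frac{2\,(e/2)^m}{\sqrt{2\pi m}} .
\]
This is at least $2\lambda$, which tends to infinity. The intersection of the
sets measured by $V_1(\xi)$ and $V_r(\xi)$ lies in $\Delta$, so it has volume
at most $1/m!$. Hence $V_{\{1,r\}}(\xi)\sim V_1(\xi)+V_r(\xi)$ uniformly in
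$\xi$, and
\[
\beta_m\sim\frac1{\lambda r}\int_{-r/2}^{r/2}
\frac{f_m(z/r)\,dz}{(1-2z/r)^r+(1+2z/r)^r}
\sim\frac{\sqrt{6m/\pi}}{\lambda r}\int_\R\frac{dz}{2\cosh2z}.
\]
The last step uses dominated convergence, the denominator being at least
$(1+|z|)^2$ for $r\ge2$. The last integral equals $\pi/4$, and substituting
for $\lambda$ completes the proof.
\end{proof}

To estimate $\alpha_m$ we must control all $r$ prefix sums together. The
reference point will be the vector $\rho\in\C$ whose gaps all equal $1$. It
has $T_k(\rho)=m\kappa_k/2$, so Lemma~\ref{le:simplex} gives
\begin{equation}\label{eq:Vrho}
V_k(\rho)\asymp\frac{\Lambda}{\sqrt{\kappa_k}},\qquad\text{where }
\Lambda=\frac{e^m(m/2)^r}{m!\,\sqrt m}.
\end{equation}
Thus all the $V_k$ have the same exponential order at $\rho$. For
$t\in(0,\infty)^r$, let
\[
U(t)=\vol\{y\in\C:T_k(y)\le t_k\text{ for all }k\}.
\]
By the Brunn--Minkowski inequality, $U^{1/r}$ is concave. It is also
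homogeneous of degree $1$. For nonzero $x\in\C$, we abbreviate
$U(T_1(x),\dots,T_r(x))$ to $U(x)$.

We use three classical facts, all of which can be found in
\citet[Sections 2 and 16]{Post}. First, by Rado's theorem, $m!\,U(x)$ is the
volume of the \emph{permutohedron} of $x$, the convex hull of all permutations
of $x$. Second, this volume is a homogeneous polynomial of degree $r$ in the
gaps of $x$, with nonnegative coefficients. Third, it equals $m^{m-2}$ when
all gaps are $1$. In particular,
\begin{equation}\label{eq:Urho}
\frac{U(\rho)}{\Lambda}=\frac1{2\sqrt m}\Big(\frac2e\Big)^m .
\end{equation}

We will show that $\alpha_m\asymp U(\rho)/\Lambda$. The factors
$\sqrt{\kappa_k}$ in (\ref{eq:Vrho}) could in principle change the answer by
a power of $m$. They do not, because $U$ is sensitive mainly to the first few
and the last few prefix sums.

\begin{lemma}\label{le:weights}
The numbers
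$\omega_k=\dfrac{T_k(\rho)}{rU(\rho)}\,\dfrac{\partial U}{\partial t_k}(\rho)$
satisfy $\sum_k\omega_k=1$ and $\omega_k\asymp\kappa_k^{-3/2}$.
\end{lemma}

\begin{proof}
Near $\rho$, the function $U$ is a homogeneous polynomial of degree $r$, so
the first claim is Euler's identity. The partial derivative is the volume, in
the other $r-1$ coordinates, of the facet $T_k(y)=T_k(\rho)$ of the polytope
measured by $U(\rho)$. This facet consists of the vectors $y$ whose two parts
$(y_1,\dots,y_k)$ and $(y_{k+1},\dots,y_m)$ are non-increasing and lie in the
permutohedra of the corresponding parts of $\rho$. Indeed, the remaining
condition $y_k\ge y_{k+1}$ then follows from
$y_k\ge\rho_k>\rho_{k+1}\ge y_{k+1}$. Both parts of $\rho$ have unit gaps, so
\[
\frac{\partial U}{\partial t_k}(\rho)
=\frac{k^{k-2}}{k!}\cdot\frac{(m-k)^{m-k-2}}{(m-k)!}
=\frac{b_k}{(m\kappa_k)^2}.
\]
Since $U(\rho)=m^{m-2}/m!\asymp e^mm^{-5/2}$, we get
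$\omega_k=b_k/(2rm\kappa_kU(\rho))\asymp\kappa_k^{-3/2}$.
\end{proof}

\begin{lemma}\label{le:upper}
$\alpha_m=O(U(\rho)/\Lambda)$.
\end{lemma}

\begin{proof}
We may assume that $m$ is large. If $V(x)\le\Lambda$, then
$V_k(x)\le\Lambda$ for every $k$. By Lemma~\ref{le:simplex} and
(\ref{eq:Vrho}), there is an absolute constant $c\ge2$ such that
$T_k(x)\le t_k$ for every $k$, where
\[
t_k=T_k(\rho)\,e^{\lambda_k/r},\qquad
\lambda_k=\ln(c\sqrt{\kappa_k})\in[0,r].
\]
Hence $\Lambda\alpha_m=\vol\{V\le\Lambda\}\le U(t)$. The concave function
$U^{1/r}$ lies below its tangent plane at $\rho$, so
\[
\frac{U(t)}{U(\rho)}\le\Big(\sum_k\omega_ke^{\lambda_k/r}\Big)^r
\le\Big(1+\frac2r\sum_k\omega_k\lambda_k\Big)^r
\le\exp\Big(2\sum_k\omega_k\lambda_k\Big).
\]
By Lemma~\ref{le:weights} and the convergence of $\sum_kk^{-3/2}(1+\ln k)$,
the exponent is bounded.
\end{proof}

\begin{lemma}\label{le:lower}
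$\alpha_m=\Omega(U(\rho)/\Lambda)$.
\end{lemma}

\begin{proof}
Since $\alpha_m>0$, we may assume that $m$ is large. The function $V$ is
non-decreasing in each $T_k$. Hence, for every nonzero $\eta\in\C$,
\begin{equation}\label{eq:test}
\alpha_m=\frac{\vol\{V\le V(\eta)\}}{V(\eta)}\ge\frac{U(\eta)}{V(\eta)}.
\end{equation}
We define $\eta\in H$ by
\[
T_k(\eta)=T_k(\rho)\Big(1-\frac{\ln\kappa_k}m\Big)
=T_k(\rho)-\frac12\kappa_k\ln\kappa_k,\qquad 1\le k\le r,
\]
and show that $\eta\in\C$, $V(\eta)=O(\Lambda)$ and
$U(\eta)=\Omega(U(\rho))$.

Let $\kappa(u)=u(m-u)/m$ and $h(u)=\kappa(u)\ln\kappa(u)$, with
$h(0)=h(m)=0$. By (\ref{eq:G}), the gaps of $\eta$ are
\[
g_k=1+\tfrac12\big(h(k-1)-2h(k)+h(k+1)\big).
\]
Thus $g_1=g_r\to1+\ln2$. For $2\le k\le m-2$, we have $g_k-1=h''(u)/2$ for
some $u\in(k-1,k+1)$. Here
\[
h''=\frac{(\kappa')^2}{\kappa}-\frac2m(1+\ln\kappa),\qquad
|\kappa'(u)|\le1,\qquad \frac12\le\frac{\kappa_k}2\le\kappa(u)\le\frac m4,
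\]
so $-(\ln m)/m\le g_k-1\le1/\kappa_k$. Consequently
\begin{equation}\label{eq:gaps}
g_k\ge\tfrac12\ \text{ for all }k,\qquad\sum_k(g_k-1)^2=O(1).
\end{equation}
In particular, $\eta\in\C$.

By Lemma~\ref{le:simplex}, (\ref{eq:Vrho}) and $\kappa_k^{1/m}\le2$,
\[
V(\eta)\le\sum_kV_k(\eta)\le\sum_kV_k(\rho)\,\kappa_k^{-r/m}
=O\Big(\Lambda\sum_k\kappa_k^{-3/2}\Big)=O(\Lambda).
\]

It remains to bound $U(\eta)$. Let $\gamma_i$ be the derivative of $\ln U$
with respect to the $i$-th gap at $\rho$. By (\ref{eq:G}) and
$G_{ki}\le\kappa_k$,
\[
\gamma_i=r\sum_k\omega_k\frac{G_{ki}}{T_k(\rho)}\in[0,2].
\]
The ratio $U(\eta)/U(\rho)$ is a convex combination of monomials in
$g_1,\dots,g_r$, in which the average exponent of $g_i$ is $\gamma_i$. We
apply the inequality of arithmetic and geometric means, and then the bound
$\ln g\ge(g-1)-(g-1)^2$, valid for $g\ge1/2$. This gives
\[
\ln\frac{U(\eta)}{U(\rho)}\ge\sum_i\gamma_i\ln g_i
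\ge\sum_i\gamma_i(g_i-1)-2\sum_i(g_i-1)^2 .
\]
The last sum is bounded by (\ref{eq:gaps}). The sum before it equals
\[
r\sum_k\omega_k\frac{T_k(\eta)-T_k(\rho)}{T_k(\rho)}
=-\frac rm\sum_k\omega_k\ln\kappa_k,
\]
which is bounded by Lemma~\ref{le:weights}. So $U(\eta)=\Omega(U(\rho))$, and
(\ref{eq:test}) completes the proof.
\end{proof}

Lemmas~\ref{le:upper} and~\ref{le:lower}, together with (\ref{eq:Urho}),
determine the order of $\alpha_m$.

\begin{theo}\label{th:alpha}
There are absolute constants $c_1,c_2>0$ such that, for all $m\ge2$,
\[
\frac{c_1}{\sqrt m}\Big(\frac2e\Big)^m\le\alpha_m\le
\frac{c_2}{\sqrt m}\Big(\frac2e\Big)^m .
\]
\end{theo}

On identical machines, a globally fair schedule is optimal for both the
makespan and the cover. Theorems~\ref{th:limit}, \ref{th:beta}
and~\ref{th:alpha} therefore give the following.

\begin{coro}
Condition a random instance on $m$ identical machines on having a schedule
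which is optimal for both the makespan and the machine cover. As
$n\to\infty$, the probability that it has a globally fair schedule tends to
$\alpha_m/\beta_m=\Theta(m^{-1/2})$.
\end{coro}

\section{Related and unrelated machines}\label{sec:rel}

When the machines differ, the total load $\sigma_m$ depends on the schedule,
and minimizing it already conflicts with minimizing the makespan. Since
$\E p^2<\infty$, the largest of $O(n)$ copies of $p$ is $o(\sqrt n)$ in
probability. We use this in both proofs below.

\begin{theo}
For a random instance on $m$ related machines with fixed speeds
$s_1\ge\dots\ge s_m$ and $s_1>s_m$, we have $\Pr(s^*(\I_n)=1)\to0$.
\end{theo}

\begin{proof}
Let $t<m$ be the number of machines of speed $s_1$. A schedule of minimum
total load uses only these machines, so its makespan is at least $P/(ts_1)$.
Placing each job in turn on a least loaded machine gives a makespan of at most
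$P/\sum_is_i+\max_jp_j/s_m$. Since $\sum_is_i>ts_1$ and $\max_jp_j/P\to0$ in
probability, the second bound is smaller than the first with probability
tending to $1$.
\end{proof}

\begin{theo}
For a random instance on a fixed number $m\ge2$ of unrelated machines, we have
$\Pr(s^*(\I_n)=1)\to0$.
\end{theo}

\begin{proof}
Almost surely there is only one schedule of minimum total load, namely the one
which puts every job on its fastest machine, and it has a unique most loaded
machine. In this schedule, the difference between the loads of machines $1$
and $2$ is a sum of $n$ independent identically distributed variables with
mean zero and finite positive variance. By the central limit theorem, its
absolute value exceeds $\max_{i,j}p_{ij}$ with probability tending to $1$. In
that case, moving one job from the most loaded machine to a least loaded one
reduces the makespan. So no schedule minimizes both $\sigma_1$ and $\sigma_m$.
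\end{proof}

\end{document}
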